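\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\reals}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\maximize}{maximize}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}

\begin{document}

\title{A Short Proof of the Exact Solution to\\ Rank-1 L1-norm TUCKER2 Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markopoulos, Chachlakis, and Papalexakis showed that rank-1 L1-norm TUCKER2 decomposition of $N$ matrices is equivalent to an optimization over $N$ signs. For fixed-size matrices that span a space of dimension $\rho$ and are in general position, they solved it with cost $\mathcal O(N^\rho)$. This note does three things. i) It replaces their hyperplane-arrangement argument by one short lemma of linear algebra. ii) It obtains the same cost for arbitrary data, from an explicit list of at most $2^{\rho-1}\binom{N-1}{\rho-1}$ sign vectors. iii) It works through a degenerate example, on which this list contains the optimum and the original one does not.
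\end{abstract}

\section{Introduction and Problem Statement}

TUCKER decomposition \cite{TUCKER} compresses a tensor by projecting its modes onto low-dimensional subspaces. Its variant TUCKER2 applies one pair of projections to every matrix in a collection. A squared-norm criterion gives great weight to outliers, so Pang, Li, and Yuan \cite{PANG} proposed an L1-norm criterion (L1-TUCKER2), together with an approximate solver. The rank-1 case was solved exactly by Markopoulos, Chachlakis, and Papalexakis \cite{MCP}.

The problem is the following. Given $\ma X_1,\ldots,\ma X_N\in\reals^{D\times M}$,
\begin{align}
\maximize_{\ma u\in\reals^D,\ \ma v\in\reals^M;\ \|\ma u\|_2=\|\ma v\|_2=1}\ \sum_{j=1}^N|\ma u^\top\ma X_j\ma v|.
\label{l1}
\end{align}
Let $\ma x_j=\vect(\ma X_j)$, $\ma Y=[\ma x_1,\ldots,\ma x_N]$, and $\rho=\rank(\ma Y)$. The main result of \cite{MCP} has three parts.
\begin{itemize}
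\item[(a)] Problem \eqref{l1} is equivalent to a maximization over $\{\pm1\}^N$.
\item[(b)] It can be solved with cost $\mathcal O(2^{N-1}\min\{D,M\}DM)$.
\item[(c)] For fixed $DM$ and data in general position, it can be solved with cost $\mathcal O(N^\rho)$, by testing at most $2^{\rho-1}\binom{N}{\rho-1}$ sign vectors.\footnote{The text of \cite{MCP} gives $\mathcal O(N^\rho)$ and a figure caption gives $\mathcal O(N^{\rho+1})$. We prove the stronger bound.}
\end{itemize}
As in \cite{MCP}, cost counts exact real operations, a $D\times M$ singular-value decomposition (SVD) is charged $\mathcal O(\min\{D,M\}DM)$, and $\sgn(0)=+1$.

The difficulty lies in (c). Following \cite{KL,MKP}, the proof in \cite{MCP} cuts $\reals^\rho$ into cells by $N$ hyperplanes, quotes the fact that every cell has an edge, and recovers the sign pattern of the cell from that edge. Some signs vanish on the edge, and general position is needed to limit their number. Degenerate data can be treated by a general cell-enumeration algorithm, based on incremental construction \cite{EOS}, reverse search \cite{FFL}, or recursion \cite{BN}; see \cite{OR,SM} for the reduction. Some of these algorithms are faster than $\mathcal O(N^\rho)$, but the work then lies in their construction and analysis.

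Here we prove (a)--(c) for arbitrary data, using none of these results. The idea is to push the projections of the data to $\pm1$ instead of $0$. No sign is then lost, so none has to be recovered, and it does not matter how many projections arrive together.

The ingredients are classical. Lemma~\ref{lem} adapts the textbook proof that a pointed polyhedron has a vertex, in the unit-margin form used to bound the weights of threshold functions \cite{MUROGA,HASTAD}. Used directly, that form gives cost $\mathcal O(N^{\rho+1})$. We save a factor of $N$ by holding one fixed projection at a very large value, in the spirit of lexicographic rules in linear programming \cite{DOW}. Our contribution is the combination of these two devices into a proof of (c). The short arguments for (a) and (b) are essentially those of \cite{MCP} and are included for completeness.

\section{Exact Solution}

\subsection{Reformulation into combinatorial optimization}

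Write $\ma X(\ma b)=\sum_{j}b_j\ma X_j$, let $\sigma_{\max}$ denote the largest singular value, and consider
\begin{align}
\maximize_{\ma b\in\{\pm1\}^N}\ \sigma_{\max}(\ma X(\ma b)).
\label{bin}
\end{align}
Say that $\ma b\in\{\pm1\}^N$ \emph{agrees} with $(\ma u,\ma v)$ if $b_j\,\ma u^\top\ma X_j\ma v\ge0$ for all $j$.

\begin{myprop}\label{prop1}
Problems \eqref{l1} and \eqref{bin} have the same optimal value. If $\ma b$ solves \eqref{bin}, then every dominant singular pair $(\ma u,\ma v)$ of $\ma X(\ma b)$ solves \eqref{l1}, and $\ma b$ agrees with it. If $(\ma u,\ma v)$ solves \eqref{l1}, then every $\ma b$ that agrees with it solves \eqref{bin}.
\end{myprop}

\begin{proof}
Consider $\ma u^\top\ma X(\ma b)\ma v$. For fixed unit vectors $\ma u,\ma v$, its maximum over $\ma b$ is $\sum_j|\ma u^\top\ma X_j\ma v|$, attained exactly when $\ma b$ agrees with $(\ma u,\ma v)$. For fixed $\ma b$, its maximum over unit vectors is $\sigma_{\max}(\ma X(\ma b))$, attained at the dominant singular pairs. Thus both optimal values equal the joint maximum over $(\ma b,\ma u,\ma v)$. Each triple in the statement attains this joint maximum, which gives the remaining claims.
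\end{proof}

\subsection{Connection to L1-PCA and hardness}

For $M=1$, problem \eqref{l1} maximizes $\|\ma Y^\top\ma u\|_1$ over unit vectors. This is L1-norm principal-component analysis (L1-PCA), which is NP-hard when $D$ and $N$ both grow \cite[Prop.~2]{MKP}. This explains why (c) fixes the matrix size; it is not used in the proofs.

\subsection{Exact Algorithm 1: Exhaustive search}

The vectors $\ma b$ and $-\ma b$ have the same value in \eqref{bin}, so it suffices to test the $2^{N-1}$ vectors with $b_1=1$. Traversing the binary tree of partial sums $\ma X_1\pm\ma X_2\pm\cdots\pm\ma X_k$ produces all their matrices $\ma X(\ma b)$ in fewer than $2^N$ matrix additions. One SVD per leaf gives the cost in (b).

\subsection{Exact Algorithm 2: Search with cost polynomial in $N$}

Zero matrices do not affect \eqref{l1}, so we discard them. If nothing remains, every feasible pair is optimal. Let $\mathcal L=\{\ma Y^\top\ma c:\ma c\in\reals^{DM}\}$ be the row space of $\ma Y$.

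Call $\mathcal I\subseteq\{1,\ldots,N\}$ a \emph{basis} if $1\in\mathcal I$ and the columns $(\ma x_i)_{i\in\mathcal I}$ form a basis of the column space of $\ma Y$. Given a basis, expand each column as $\ma x_j=\sum_{i\in\mathcal I}a_{ji}\ma x_i$. Taking inner products with $\ma c$ gives
\begin{align}
y_j=\sum_{i\in\mathcal I}a_{ji}y_i\qquad\text{for all }\ma y\in\mathcal L\text{ and all }j.
\label{expand}
\end{align}
For each basis $\mathcal I$ and each choice of signs $\ma s\in\{\pm1\}^{\mathcal I\setminus\{1\}}$, define the \emph{candidate} $\ma b(\mathcal I,\ma s)\in\{\pm1\}^N$ by
\begin{align}
b_j(\mathcal I,\ma s)=\sgn\Big(a_{j1}T+\sum_{i\in\mathcal I\setminus\{1\}}a_{ji}s_i\Big)\qquad\text{for all sufficiently large }T.
\label{cand}
\end{align}
That is, take the sign of $a_{j1}$ if it is nonzero, and the sign of the sum otherwise. There are at most $2^{\rho-1}\binom{N-1}{\rho-1}$ candidates. We show that one of them is optimal.

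\begin{mylemma}\label{lem}
Let $\ma z\in\mathcal L$ have $|z_j|\ge1$ for all $j$. Then there are $\ma y\in\mathcal L$ and a basis $\mathcal I$ such that $\sgn(\ma y)=\sgn(\ma z)$, $y_1=z_1$, and $y_i=\pm1$ for all $i\in\mathcal I\setminus\{1\}$.
\end{mylemma}

\begin{proof}
Consider the vectors $\ma y\in\mathcal L$ with $y_1=z_1$ and $\sgn(z_j)y_j\ge1$ for all $j$; one of them is $\ma z$. Choose one for which $\mathcal F=\{1\}\cup\{j:|y_j|=1\}$ is largest.

Suppose that the columns indexed by $\mathcal F$ do not span the column space. Then some $\ma c$ is orthogonal to them but not to all columns, so $\ma p=\ma Y^\top\ma c$ is nonzero and vanishes on $\mathcal F$. Let $t$ be a real number of least magnitude such that $|y_j+tp_j|=1$ for some $j\notin\mathcal F$. No entry enters $(-1,1)$ on the way from $\ma y$ to $\ma y+t\ma p$. Hence $\ma y+t\ma p$ meets the same constraints and has a larger $\mathcal F$, a contradiction.

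So these columns do span, and since $\ma x_1\neq\ma 0$, the set $\{1\}$ extends to a basis $\mathcal I\subseteq\mathcal F$.
\end{proof}

\begin{myprop}\label{prop2}
Some candidate solves \eqref{bin}.
\end{myprop}

\begin{proof}
Let $(\ma u,\ma v)$ solve \eqref{l1}. The numbers $\ma u^\top\ma X_j\ma v$ are the entries of $\ma Y^\top\vect(\ma u\ma v^\top)$. Since no $\ma x_j$ is zero, a small perturbation of $\vect(\ma u\ma v^\top)$ makes all these entries nonzero and keeps the signs of those that were nonzero already. Call the resulting vector $\ma z\in\mathcal L$. By Proposition~\ref{prop1}, $\sgn(\ma z)$ solves \eqref{bin}, and so does $\sgn(\lambda\ma z)=\pm\sgn(\ma z)$ for every $\lambda\ne0$.

We may therefore rescale $\ma z$ so that $|z_j|\ge1$ for all $j$, and so that $T=z_1$ is large enough for all of the finitely many instances of \eqref{cand}. Take $\ma y$ and $\mathcal I$ from Lemma~\ref{lem}, and set $s_i=y_i$ for $i\in\mathcal I\setminus\{1\}$. By \eqref{expand} and \eqref{cand}, $\ma b(\mathcal I,\ma s)=\sgn(\ma y)=\sgn(\ma z)$.
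\end{proof}

By Propositions~\ref{prop1} and~\ref{prop2}, the procedure in Fig.~\ref{fig:algo} solves \eqref{l1}. For fixed $DM$, Gaussian elimination finds $\rho$ with cost $\mathcal O(N)$. With the same cost, it tests whether a given $\mathcal I$ is a basis and finds the coefficients $a_{ji}$. Forming a candidate $\ma b$, the matrix $\ma X(\ma b)$, and its SVD also costs $\mathcal O(N)$. The total is
\begin{align*}
\mathcal O\Big(2^{\rho-1}\tbinom{N-1}{\rho-1}N\Big)=\mathcal O(N^\rho).
\end{align*}
This proves (c), with no assumption on the position of the data. The bases can be processed in parallel, with memory $\mathcal O(N)$ each.

\begin{figure}[t]
\small
\hrule\vspace{1mm}
\textbf{Algorithm 2: Polynomial in $N$, arbitrary data}
\vspace{1mm}\hrule\vspace{2mm}
\textbf{Input:} nonzero matrices $\ma X_1,\ldots,\ma X_N$\\[1mm]
\begin{tabular}{rl}
1: & Form $\ma Y$ and compute $\rho=\rank(\ma Y)$.\\
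2: & For each $\rho$-element set $\mathcal I\ni1$ that indexes independent columns of $\ma Y$:\\
3: & \qquad Solve $\ma x_j=\sum_{i\in\mathcal I}a_{ji}\ma x_i$ for $j=1,\ldots,N$.\\
4: & \qquad For each $\ma s\in\{\pm1\}^{\mathcal I\setminus\{1\}}$:\\
5: & \qquad\qquad For each $j$, set $b_j=\sgn(a_{j1})$ if $a_{j1}\ne0$, and $b_j=\sgn\big(\sum_{i\in\mathcal I\setminus\{1\}}a_{ji}s_i\big)$ otherwise.\\
6: & \qquad\qquad Keep $\ma b$ if $\sigma_{\max}(\ma X(\ma b))$ is the largest value so far.
\end{tabular}\\[1mm]
\textbf{Output:} the last $\ma b$ kept, and a dominant singular pair $(\ma u,\ma v)$ of $\ma X(\ma b)$
\vspace{1.5mm}\hrule
\caption{Solving \eqref{l1} by testing the candidates \eqref{cand}. No value of $T$ is ever computed.}
\label{fig:algo}
\end{figure}

\section{Numerical Example}

For each set of $\rho-1$ columns, the algorithm of \cite{MCP} takes a nonzero vector of $\mathcal L$ that vanishes on that set. It tries all signs on the set and copies the signs of the vector elsewhere. The vector $(a_{j1})_{j=1}^N$ is such a vector for the set $\mathcal I\setminus\{1\}$. If every $\rho$ columns are independent, it has no other zeros, and our candidates are, up to negation, among those of \cite{MCP}. Assumption~1 of that preprint, however, asks only that every $\rho-1$ columns be independent, and then the two lists can differ.

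Take $D=2$, $M=1$, $N=8$, and
\begin{align*}
\ma Y=\begin{bmatrix}1&1&-1&-1&0&0&0&0\\0&0&0&0&1&1&-1&-1\end{bmatrix}.
\end{align*}
Here $\rho=2$ and no column is zero, so that assumption holds. The objective in \eqref{l1} is $4|u_1|+4|u_2|$, with maximum $\sqrt{32}$. A sign vector is optimal exactly when each of its halves is $\pm(1,1,-1,-1)$.

A vector of $\mathcal L$ that vanishes at one index vanishes on the whole half containing it. Every candidate of \cite{MCP} therefore has three entries $\sgn(0)=+1$ in one half, and its value in \eqref{bin} is at most $\sqrt{20}$. Thus the assumption in \cite{MCP} should be read with $\rho$ in place of $\rho-1$.

For the basis $\mathcal I=\{1,5\}$, the coefficients $a_{j1}$ and $a_{j5}$ are the two rows of $\ma Y$. Formula \eqref{cand} gives the candidates $(1,1,-1,-1,s,s,-s,-s)$ with $s=\pm1$, and both are optimal.

\end{document}
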